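\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsfonts,amsthm}
\usepackage[round]{natbib}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\uA}{\underline{A}}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\begin{document}

\title{Competition among Many Market Makers with Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Can entry stop market-making algorithms from cooperating? This paper answers the question for independent Q-learners that remember past best quotes. Beyond an explicit number of agents and below an explicit temperature, the $Q$-values converge with probability one, from every initialization, to a single limit. This limit ignores the memory and selects the lowest spread. For a discount factor $\gamma$ and a memory of fixed length, the critical number of agents has order $1/(1-\gamma)$, up to a logarithmic factor. It stays bounded as the memory grows, and it becomes infinite when inventory aversion reaches the lowest spread. For patient agents with a one-bit memory, we determine it exactly. The proof shows that a large enough price war among Q-learners never ends.
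\\[2ex]
\noindent{\textbf{Keywords:} Market making, algorithmic collusion, entry, multi-agent Q-learning, global convergence.}
\\[2ex]
\noindent{\textbf{JEL Classification:} C73, D83, G14, L41.}
\end{abstract}

\section{Introduction}

When \cite{christie1994} suggested that Nasdaq dealers were tacitly keeping spreads wide, a standard objection was that there were too many dealers for a cartel to hold. For rational dealers, the force of this objection can be calculated. A member of a cartel of size $N$ receives a share $1/N$ of the order flow, while an undercutter receives all of it. With a discount factor $\gamma$, punishments can therefore discipline only of the order of $1/(1-\gamma)$ dealers; see \cite{friedman1971} for trigger strategies and \cite{dutta1997} for dealer markets.

Quotes are now set by algorithms, and the calculation does not apply to them. A Q-learner revises the value of an action only when it takes that action. It can forgo a profitable deviation because of an outdated estimate, and a group of Q-learners need not settle at all. Simulations show markups that shrink with the number of competitors but remain positive \citep{calvano2020,colliard2022}. They cannot show whether some number of competitors is enough.

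\cite{han2022} posed this problem for market makers who use Q-learning with Boltzmann selection. That paper proves convergence for agents without memory at a high temperature. It finds experimentally that far-sighted agents with memory quote wider spreads at a low temperature. It then asks whether adding market makers can guarantee low spreads with probability one. Its many-agent theorem describes only the fixed points of the memoryless algorithm. Convergence with many agents at a low temperature is left open, and so is convergence with memory.

Later work on learners with memory mostly shows that collusion can occur. \cite{possnig2023} and \cite{askenazi2024} obtain convergence to collusive equilibria with positive probability or from nearby initial conditions. \cite{bertrand2025} study two players who share an optimistically initialized table. \cite{chica2025} prove lock-in after experimentation stops. \cite{liu2026} show that two finite-precision learners with a constant learning rate can cooperate with positive stationary frequency. Competitive outcomes have been derived for memoryless learners by stochastic stability \citep{dolgopolov2024,xu2024}. Other global results with states concern procedures that freeze the policies over long phases \citep{arslan2017,wang2026}. For the unmodified algorithm, \cite{goll2025} report persistent oscillations even in a memoryless prisoner's dilemma. Uniqueness of equilibrium alone thus does not settle the question.

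We study the unmodified algorithm on one side of the market of \cite{han2022}. The agents condition on a finite memory of past best quotes. The results are as follows.

\begin{enumerate}
\item Entry works (Theorem \ref{Thm:Main}). Above an explicit number of agents and below an explicit temperature, all $Q$-values converge with probability one, whatever their initial values. The limit selects the lowest spread in every state. One number of agents suffices for memories of every length.
\item For a memory of fixed length, this number is optimal up to a logarithmic factor (Corollary \ref{Cor:Critical} and Table \ref{tab:summary}). Below the corresponding lower bound, agents learn a trigger strategy with positive probability from every initialization.
\item Inventory risk marks the limit of the remedy. When orders always arrive, the critical number is finite if and only if inventory aversion is smaller than the lowest spread.
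\item If patient agents remember only whether the widest spread was undercut, the critical number is exactly the one at which the trigger strategy ceases to be an equilibrium (Theorem \ref{Thm:Exact}).
\end{enumerate}

\begin{table}[!h]
\centering\small
\begin{tabular}{c|c|c}
\hline
Inventory aversion & Number of agents & Limit at a low temperature\\
\hline
$\xi<K(1)$ & $N>4MK(M)\gamma^{-L}\,\Gamma\ln\big(8MK(M)\Gamma\big)$ & lowest spread, probability one\\
$\xi<K(1)$ & $N<\big(K(2)-K(1)\big)\Gamma$ & trigger, positive probability\\
$\xi\geq K(1)$ & any $N>\xi/K(1)$ & trigger, positive probability\\
\hline
\end{tabular}
\caption{Outcomes when orders always arrive and agents remember the last $L$ best quotes. The spreads are $K(1)<\dots<K(M)$, and $\Gamma=1/[(1-\gamma)(K(1)-\xi)]$.}\label{tab:summary}
\end{table}

To our knowledge, Theorem \ref{Thm:Main} is the first global, almost sure convergence theorem for standard independent Q-learning with memory in a pricing game at a low temperature. Its proof rests on a dichotomy. If the lowest spread is ever crowded in a state, the resulting price war is irreversible. If it is never crowded, every agent comes to value it highly. In a large market, these valuations add up to more than the market can pay.

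Sections \ref{Sec:Market} and \ref{Sec:InQ} set up the market and the algorithm. Section \ref{Sec:Trigger} shows when cooperation survives. Section \ref{Sec:Many} contains the main results, and Section \ref{Sec:Dis} discusses their scope. The Appendix collects the proofs.

\section{Dealer market}\label{Sec:Market}

There are $N\geq2$ market makers and $M\geq2$ spreads $0<K(1)<\dots<K(M)=:\bar K$. In each period, agent $i$ chooses an index $a_i\in\{1,\dots,M\}$. For a profile $A=(a_1,\dots,a_N)$, write $\uA=\min_ia_i$ for the best quote and $|\uA|$ for the number of agents who post it.

A unit order arrives with probability $\cP(A)\in[\varepsilon,1]$, where $\varepsilon>0$, independently of the past given $A$. The function $\cP$ is symmetric in the agents and non-increasing in each quote. The agents at the best quote share the order equally, and each pays $\xi\geq0$ times the square of its inventory change. Thus the reward $r_i$ has conditional mean
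\begin{equation}\label{Eq:u}
u_i(A):=\E[r_i\,|\,A]=\cP(A)\,\id_{\{a_i=\uA\}}\left(\frac{K(\uA)}{|\uA|}-\frac{\xi}{|\uA|^2}\right).
\end{equation}
This is the one-sided market of \cite{han2022}. With $\xi=0$, it includes Bertrand competition on a price grid. Define
\[
\rho:=u_i(1,\dots,1),\qquad \kappa:=\varepsilon\,(K(1)-\xi).
\]

\begin{assumption}\label{As:Floor}
(a) $\xi<K(1)$. (b) $u_i(A)\geq\rho$ whenever $a_i=1$.
\end{assumption}

Part (a) says that a whole order is profitable at the lowest spread. Part (b) says that an agent at the lowest spread does worst when all rivals match it. Given (a), part (b) holds in two leading cases.

First, suppose $\cP$ depends only on $\uA$ and $N(K(1)-\xi)\geq\xi$. Then the concave function $K(1)x-\xi x^2$ is minimized over $[1/N,1]$ at $1/N$.

Second, suppose $\xi=0$ and $\cP(A)=\exp(-\sum_j\bar\omega_{a_j}/(\sigma N))$, with non-decreasing weights and $\bar\omega_M-\bar\omega_1\leq\sigma$. This covers the ten-spread experiment of \cite{han2022}. If a fraction $x$ of the agents quote $1$, then $\cP(A)/\cP(1,\dots,1)\geq e^{x-1}\geq x$, which gives (b).

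Assumption \ref{As:Floor} is used only in Section \ref{Sec:Many}. It implies
\begin{equation}\label{Eq:basic}
u_i\geq0,\qquad \sum_iu_i\leq\bar K,\qquad u_i(A)\geq\frac{\kappa}{|\uA|}\ \text{ if }a_i=1,\qquad \frac\kappa N\leq\rho\leq\frac{\bar K}{N}.
\end{equation}

The best quote is public, and the agents summarize its history in a common state.

\begin{definition}
A memory of depth $L\geq1$ is a finite set $S$ with a rule that moves the state from $s$ to $s\cdot m$ when the best quote is $m$. Every state must be reachable from every other state. There must also be a state $s_{\rm low}$ that is reached from every state after $L$ consecutive best quotes equal to $1$.
\end{definition}

Write $s\cdot1^j$ for the state reached from $s$ after $j$ lowest quotes. Then $s\cdot1^L=s_{\rm low}$ for all $s$, and hence $s_{\rm low}\cdot1=s_{\rm low}$. The main example is the list of the last $L$ best quotes. It can encode permanent punishments, temporary punishments and gradual returns to a wide spread.

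\section{Independent Q-learning}\label{Sec:InQ}

Fix a discount factor $0<\gamma<1$ and a temperature $\lambda>0$. Agent $i$ keeps a table $q_i(s,a)$. Let $Q=(q_1,\dots,q_N)$ and $V_i(s)=\max_aq_i(s,a)$. An action that attains this maximum is called greedy. In state $s$, the agents draw their quotes independently with probabilities
\begin{equation}\label{Eq:Boltz}
p_i(s,a)=\frac{e^{q_i(s,a)/\lambda}}{\sum_{a'}e^{q_i(s,a')/\lambda}}.
\end{equation}
After period $t$, the state becomes $s_{t+1}=s_t\cdot\underline{A(t)}$. Each agent changes only the entry it has just used \citep{watkins1992}:
\begin{equation}\label{Eq:update}
q_{i,t+1}(s_t,a_i(t))=(1-\alpha_t)\,q_{i,t}(s_t,a_i(t))+\alpha_t\big[r_i(t)+\gamma V_{i,t}(s_{t+1})\big].
\end{equation}
The learning rates $\alpha_t\in(0,1]$ are deterministic and non-increasing, with $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$. The initial state and the initial tables are arbitrary.

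Let $R_i(s,a)=\E[u_i(A)\,|\,s,a_i=a]$, where the rivals follow \eqref{Eq:Boltz}. The expected target of the update is
\[
\cH[Q]_i(s,a)=R_i(s,a)+\gamma\,\E\big[V_i(s\cdot\uA)\,|\,s,a_i=a\big],
\]
which we abbreviate to $\cH_i(s,a)$. For fixed $Q$, the state is an irreducible Markov chain. Denote its transition matrix by $\Pi=\Pi_Q$ and its stationary law by $\mu=\mu_Q$. The mean dynamics of \eqref{Eq:update} are
\begin{equation}\label{Eq:ODE}
\dot q_i(s,a)=\mu(s)\,p_i(s,a)\,\big[\cH_i(s,a)-q_i(s,a)\big].
\end{equation}
Equations of this kind are used by \cite{cartea2022} and \cite{possnig2023}. The factor $\mu(s)p_i(s,a)$ is the source of the difficulty, since at a low temperature the entries move at exponentially different speeds.

All norms below are supremum norms. Where the greedy actions have a clear lead, $\cH$ is well behaved.

\begin{lemma}\label{Lem:Lip}
Prescribe one action for each agent and state. Let $U$ be the set of tables in which the prescribed actions lead all others by at least $g>0$. Let $Q,Q'\in U$, and suppose all numbers $u_i(A)+\gamma V'_i(s)$ lie in an interval of length $B$. Then
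\[
\|\cH[Q]-\cH[Q']\|\leq\Big(\gamma+\frac{2NMB}{\lambda}e^{-g/\lambda}\Big)\|Q-Q'\|.
\]
\end{lemma}

Call a fixed point $Q^\dagger$ of $\cH$ \emph{attracting} if $\|\cH[Q]-Q^\dagger\|\leq\theta\|Q-Q^\dagger\|$ for some $\theta<1$ and all $Q$ near $Q^\dagger$. A \emph{minimal set} is a nonempty compact invariant set of \eqref{Eq:ODE} that contains no smaller such set. Equilibria and periodic orbits are examples. The next lemma is an application of standard stochastic approximation \citep{benveniste1990,benaim1999}.

\begin{lemma}\label{Lem:SA}
Let $Q^\dagger$ be an attracting fixed point. For every initial state and every initial table, the following hold.
\begin{enumerate}
\item $Q_t\to Q^\dagger$ with positive probability.
\item If $\{Q^\dagger\}$ is the only minimal set, then $Q_t\to Q^\dagger$ with probability one.
\item Almost surely on $\{Q_t\to Q^\dagger\}$, each pair $(s,A)$ has long-run frequency $\mu(s)\prod_ip_i(s,a_i)$, evaluated at $Q^\dagger$.
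\end{enumerate}
\end{lemma}

\section{Motivating example: Trigger strategies}\label{Sec:Trigger}

Fix a spread $\ell\geq2$. Suppose the memory reveals whether the last best quote was $\ell$. That is, there is a set $S_+$ such that $s\cdot m\in S_+$ if and only if $m=\ell$. The trigger strategy quotes $\ell$ on $S_+$ and $1$ elsewhere. Put
\begin{equation}\label{Eq:Delta}
c=u_1(\ell,\dots,\ell),\qquad d=\max_{a<\ell}u_1(a,\ell,\dots,\ell),\qquad \Delta=\frac{c-\gamma\rho}{1-\gamma}-d.
\end{equation}
Thus $\Delta$ is the discounted loss from the best undercut.

\begin{theorem}\label{Thm:Trigger}
Suppose $c>\rho>0$ and $\Delta>0$. For all sufficiently small $\lambda$, there is a table $Q^\dagger$ in which every agent's greedy policy is the trigger strategy, and $Q_t\to Q^\dagger$ with positive probability from every initialization. As $\lambda\to0$, the long-run frequency of the best quote $\ell$ on this event tends to $1$ if $\Delta>N\rho$, and to $0$ if $\Delta<N\rho$.
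\end{theorem}

The first assertion follows the known principle that strict equilibria are learnable \citep{possnig2023,askenazi2024}. We need it as a lower bound. The second compares two rare events. Cooperation ends when one agent makes a mistake of size $\Delta$. It resumes when all $N$ agents make a mistake of size $\rho$ at once.

For example, let $\cP\equiv1$, $\ell=2$ and $N>\xi/K(1)$. Then $c>\rho>0$ and $N\rho\leq K(1)$, and
\begin{equation}\label{Eq:DeltaEx}
\Delta\geq\frac{K(2)-K(1)}{(1-\gamma)N}-\big(K(1)-\xi\big).
\end{equation}
So investors can pay the wider spread in almost all periods when $N$ is of order $1/(1-\gamma)$. If $\xi\geq K(1)$, then $\Delta>0$ however large $N$ is. If $\xi\geq2K(1)$, then also $\Delta>N\rho$. The reason is that a lone undercutter carries the whole inventory, however many rivals it has. This is the effect of convex costs identified by \cite{dastidar1995}.

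\section{Large number of agents}\label{Sec:Many}

Assumption \ref{As:Floor} is in force in this section, except in Corollary \ref{Cor:Critical}. The constants that govern the number of agents are
\begin{equation}\label{Eq:const1}
\bar V=\frac{\bar K}{1-\gamma},\qquad h=2M\ln\frac{8M\bar V}{\kappa},\qquad N_1=\frac{2h\bar V}{\kappa},\qquad k=\frac{2\ln M}{1-\gamma}.
\end{equation}
They do not depend on $N$, on $\lambda$ or on the memory. We also put
\begin{equation}\label{Eq:const2}
v=\frac{\rho}{1-\gamma},\qquad \eta=\frac\rho{16},\qquad G=\frac{NM\bar V}{(1-\gamma)\eta},\qquad \lambda_0=\frac{\eta}{2\ln G}.
\end{equation}
Here $v$ is the value of permanent competition. For a state $s$, let
\[
\cB_s=\big\{Q:\ v\leq q_i(s,1)\leq v+\eta\ \text{ and }\ 0\leq q_i(s,a)\leq v-\eta\ \text{ for all }i\text{ and }a\geq2\big\},
\]
and let $\cB=\bigcap_s\cB_s$.

\subsection{Convergence to the lowest spread}

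We first identify the limit.

\begin{lemma}\label{Lem:Star}
Let $\lambda\leq\lambda_0$. Then $\cH$ has a unique fixed point $Q^*$ in $\cB$. It is attracting, and $q_i^*(s,a)$ depends on neither $i$ nor $s$. The only minimal set contained in $\cB$ is $\{Q^*\}$.
\end{lemma}

In particular, $Q^*$ solves the memoryless fixed-point equation of \cite{han2022}. The real task is to exclude every other minimal set, including cycles that alternate between cooperation and price wars. Given a minimal set $X$, call a state $s$ \emph{competitive} if $X\subset\cB_s$.

\begin{lemma}\label{Lem:War}
Let $\lambda\leq\lambda_0$ and let $X$ be a minimal set. Suppose that $s=s_{\rm low}$ or that $s\cdot1$ is competitive. Then $s$ is competitive, or $R_i(s,1)\geq\kappa/h$ for all agents at all points of $X$.
\end{lemma}

This is the key step. When the lowest spread is crowded, an agent whose greedy quote is higher earns almost nothing. The agent updates its greedy quote more often than any other, so that quote loses value fastest. Its lead over the lowest spread shrinks, which makes the lowest spread more crowded still. Hence a crowd of size $h$, once formed, never disperses. The size $h$ does not depend on $N$.

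If no crowd ever forms, each agent values the state at $\kappa/h$ or more. The next lemma limits how many agents can do so. Define the total excess value
\[
z(s)=\sum_i\big(V_i(s)-v\big).
\]

\begin{lemma}\label{Lem:Budget}
Let $\lambda\leq\lambda_0$ and let $X$ be a minimal set.
\begin{enumerate}
\item Let $\Lambda\subset S$ be nonempty, and suppose all states outside $\Lambda$ are competitive. At some point of $X$,
\begin{equation}\label{Eq:Budget}
\sum_{s\in\Lambda}\mu(s)z(s)\leq\bar K\mu(\Lambda)+\gamma\sum_{s,s'\in\Lambda}\mu(s)\Pi(s,s')z(s').
\end{equation}
At that point, $z(s)\leq\bar V$ for some $s\in\Lambda$.
\item At all points of $X$ and in all states, $\sum_iV_i(s)^k\leq(2\bar V)^k$.
\end{enumerate}
\end{lemma}

Together, the two lemmas give the main result.

\begin{theorem}\label{Thm:Main}
Suppose Assumption \ref{As:Floor} holds, the memory has depth $L$, and
\begin{equation}\label{Eq:N}
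N>\min\big\{\gamma^{-L}N_1,\ N_1^{\,k}\big\},\qquad 0<\lambda\leq\lambda_0.
\end{equation}
Then $Q_t\to Q^*$ with probability one, from every initial state and every initial table. In particular, after finitely many periods the lowest spread is the unique greedy quote of every agent in every state. The long-run fraction of periods in which the best spread exceeds $K(1)$ is at most $(Me^{-\eta/\lambda})^N$.
\end{theorem}

The bound $N_1^k$ involves neither $L$ nor the number of states. No amount of memory therefore sustains cooperation in a sufficiently large market.

By \eqref{Eq:basic}, $\lambda_0$ is at least a constant multiple of $1/(N\ln N)$. For large $N$, the theorem thus covers every scaling $\lambda\sim N^{-u}$ with $u>1$. In this regime, \citet[Theorem 5.2]{han2022} found that the memoryless fixed point selects the lowest spread, but left convergence open.

\subsection{The critical number of agents}

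Say that $N$ agents \emph{guarantee competition} if, for all sufficiently small $\lambda$ and every initialization, $Q_t$ converges with probability one to a table whose only greedy quote is $1$. Let $N_c$ be the least $n\geq2$ such that every $N\geq n$ guarantees competition. If there is no such $n$, set $N_c=\infty$.

\begin{corollary}\label{Cor:Critical}
Let $\cP\equiv1$, and let the state be the list of the last $L$ best quotes. If $\xi\geq K(1)$, then $N_c=\infty$. If $\xi<K(1)$, then with $\Gamma=1/[(1-\gamma)(K(1)-\xi)]$,
\[
\big(K(2)-K(1)\big)\,\Gamma\ \leq\ N_c\ \leq\ 1+4M\bar K\gamma^{-L}\,\Gamma\ln\big(8M\bar K\Gamma\big).
\]
\end{corollary}

The logarithm can be removed for the memory that a trigger strategy needs. The \emph{one-bit memory} has two states. It moves to $s_+$ if the best quote is $M$, and to $s_{\rm low}$ otherwise.

\begin{theorem}\label{Thm:Exact}
Let $\cP\equiv1$ and $\xi=0$, and use the one-bit memory. Put
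\[
N^*=\frac{K(M)-\gamma K(1)}{(1-\gamma)K(M-1)}.
\]
Suppose $N^*\geq3h\bar K/(\gamma K(1))$, which holds for all $\gamma$ sufficiently close to $1$. Then, for each $N$ and all sufficiently small $\lambda$, the following hold from every initialization.
\begin{enumerate}
\item If $N>N^*$, then $Q_t\to Q^*$ with probability one.
\item If $N<N^*$, then with positive probability $Q_t$ converges to a table whose greedy policy is the trigger strategy at the widest spread.
\end{enumerate}
\end{theorem}

Take the prisoner's dilemma in \citet[Table 2]{han2022}, with spreads $0.41$ and $0.8$, and let $\gamma=0.999$. Then $N^*\approx952.2$ and $3h\bar K/(\gamma K(1))<243$. So $953$ market makers guarantee competition, and $952$ do not.

\section{Discussions and future works}\label{Sec:Dis}

With moderate inventory aversion, entry does eliminate cooperation between Q-learning market makers. Outdated estimates and learning cycles enlarge the sustainable cartel, relative to rational dealers, by at most a logarithmic factor as $\gamma\to1$, for a fixed grid and memory. The number of entrants needed still grows like $1/(1-\gamma)$. It is very large for algorithms that barely discount between quotes. The planning horizon of an algorithm may therefore matter to a regulator as much as the number of dealers.

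The results have four limits. First, the state records best quotes. The experiment of \cite{han2022} records each rival's quote, and Lemma \ref{Lem:War} does not cover that state, because a price war no longer determines its successor. Second, we treat one side of the market. This covers dealers who run the two sides separately, but not a joint table of bid and ask quotes. Third, the temperature is low and fixed, and no rate of convergence is given. Long cooperative transients, such as those in \cite{goll2025}, are consistent with the theorems. Fourth, we do not know whether the logarithm and the factor $\gamma^{-L}$ in Corollary \ref{Cor:Critical} are needed, and the memory-free bound $N_1^k$ may be far from optimal.

\appendix
\section{Proofs of results}

\subsection{Proof of Lemma \ref{Lem:Lip}}
\begin{proof}
The set $U$ is convex. Along the segment from $Q'$ to $Q$, the derivative of $p_j(s,a)$ is at most $2p_j(s,a)\|Q-Q'\|/\lambda$ in absolute value. On this segment, $p_j(s,a)\leq e^{-g/\lambda}$ for every action other than the prescribed one. Summing over these actions, the total variation distance between $p_j(s,\cdot)$ and $p'_j(s,\cdot)$ is at most $2Me^{-g/\lambda}\|Q-Q'\|/\lambda$. For the joint law of the rivals' quotes, the distance is at most $N$ times as large.

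Replacing $V_i$ by $V'_i$ in $\cH[Q]_i(s,a)$ changes it by at most $\gamma\|Q-Q'\|$. Replacing the rivals' law then changes it by at most $B$ times the total variation distance.
\end{proof}

\subsection{Proof of Lemma \ref{Lem:SA}}
\begin{proof}
The right-hand side $F$ of \eqref{Eq:ODE} is locally Lipschitz and has linear growth, so it generates a flow. Rewards are bounded, so every large enough cube centered at $0$ is preserved by \eqref{Eq:update} and by the forward flow. We work in such a cube that contains $Q_0$ and a neighborhood of $Q^\dagger$. Let $\cF_t$ be the history up to the start of period $t$.

\emph{Noise.} Write $\E[Q_{t+1}-Q_t\,|\,\cF_t]=\alpha_tf(Q_t,s_t)$, so that $F(Q)=\sum_s\mu_Q(s)f(Q,s)$. Since $\Pi_Q$ is irreducible and smooth in $Q$, the function
\[
\phi(Q,\cdot)=(I-\Pi_Q+\id\mu_Q)^{-1}\big(f(Q,\cdot)-F(Q)\big)
\]
is Lipschitz on the cube. It solves $\phi-\Pi_Q\phi=f-F$. Therefore
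\begin{align*}
f(Q_t,s_t)-F(Q_t)={}&\big[\phi(Q_t,s_{t+1})-(\Pi_{Q_t}\phi)(Q_t,s_t)\big]+\big[\phi(Q_t,s_t)-\phi(Q_{t+1},s_{t+1})\big]\\
&+\big[\phi(Q_{t+1},s_{t+1})-\phi(Q_t,s_{t+1})\big].
\end{align*}
Thus $Q_{t+1}=Q_t+\alpha_t(F(Q_t)+\nu_t)$, where $\nu_t$ is the sum of a bounded martingale difference, a bounded telescoping term, and a term of order $\alpha_t$. Put $E_t=\sup_{n\geq t}\|\sum_{j=t}^n\alpha_j\nu_j\|$. Martingale convergence, Doob's inequality and summation by parts give
\begin{equation}\label{Eq:noise}
E_t\to0\ \text{ almost surely},\qquad \E[E_t^2\,|\,\cF_t]\leq C\sum_{j\geq t}\alpha_j^2.
\end{equation}

We use two facts from \citet[Proposition 4.1, Theorem 5.7 and Corollary 5.4]{benaim1999}. The limit set of a bounded recursion of this form with $E_t\to0$ is nonempty, compact, invariant and internally chain transitive. An internally chain transitive set that meets the basin of an attractor is contained in that attractor.

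\emph{Part 2.} Choose $r_0$ so that $\|\cH[Q]-Q^\dagger\|\leq\theta\|Q-Q^\dagger\|$ on the ball of radius $2r_0$ around $Q^\dagger$. Let $w>0$ be a lower bound for the weights $\mu(s)p_i(s,a)$ on this ball. A coordinate that attains $\|Q-Q^\dagger\|$ moves towards $Q^\dagger$ at a speed of at least $w(1-\theta)\|Q-Q^\dagger\|$. So the distance decays exponentially in the ball, and $\{Q^\dagger\}$ is an attractor. The limit set of $(Q_t)$ contains a minimal set. If the only minimal set is $\{Q^\dagger\}$, the limit set meets its basin and hence equals $\{Q^\dagger\}$.

\emph{Part 1.} Choose $\tau$ with $e^{-w(1-\theta)\tau}\leq1/2$. Divide the periods after $t$ into blocks whose learning rates sum to a number in $[\tau,\tau+1]$. By Gronwall's inequality, the iterates in each block stay within $C'(\alpha_t+E_t)$ of the solution of \eqref{Eq:ODE} that starts at the first of them.

Suppose $\|Q_t-Q^\dagger\|\leq r_0$ and $C'(\alpha_t+E_t)\leq r_0/2$. By induction, every block starts within $r_0$ of $Q^\dagger$ and stays within $2r_0$. The limit set is then $\{Q^\dagger\}$. By \eqref{Eq:noise}, the second condition has conditional probability at least $1/2$ given $\cF_t$, for all large $t$.

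It remains to show that $\|Q_t-Q^\dagger\|\leq r_0$ has positive probability for all large $t$. Consider an auxiliary process in which the agents update by \eqref{Eq:update} but draw their quotes from the fixed policies of $Q^\dagger$. Its target operator is a $\gamma$-contraction with fixed point $Q^\dagger$, and its weights are positive constants. The arguments above show that it converges to $Q^\dagger$ almost surely. The two processes give positive probability to the same finite histories of quotes and orders, and such a history determines $Q_t$. The claim follows.

\emph{Part 3.} By the strong law for bounded martingale differences, the time averages of $\id_{\{s_{t+1}=s\}}-\Pi_{Q_t}(s_t,s)$ tend to zero. On $\{Q_t\to Q^\dagger\}$, every limit of the empirical state distribution is thus stationary for $\Pi_{Q^\dagger}$, and equals $\mu_{Q^\dagger}$. The same strong law, applied to the indicators of $(s_t,A(t))$, completes the proof.
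\end{proof}

\subsection{Proof of Theorem \ref{Thm:Trigger}}
\begin{proof}
Let $v=\rho/(1-\gamma)$, and let $Q^\circ$ be the table of action values when everyone follows the trigger strategy. Outside $S_+$, its entries are $v$ for $a=1$ and $\gamma v$ for $a\geq2$. On $S_+$, they are
\[
u_1(a,\ell,\dots,\ell)+\gamma v\ \ (a<\ell),\qquad \frac{c}{1-\gamma}\ \ (a=\ell),\qquad \frac{\gamma c}{1-\gamma}\ \ (a>\ell).
\]
Outside $S_+$, the prescribed quote leads by $\rho$. On $S_+$, it leads the best lower quote by $\Delta$ and all higher quotes by $c$.

Let $g=\min\{\rho,\Delta\}/3$. On the closed ball of radius $g$ around $Q^\circ$, all leads are at least $g$. By Lemma \ref{Lem:Lip}, $\cH$ has Lipschitz constant at most $(1+\gamma)/2$ on this ball when $\lambda$ is small. Moreover, $\cH[Q^\circ]\to Q^\circ$ as $\lambda\to0$. The contraction principle gives an attracting fixed point $Q^\dagger$, with $Q^\dagger\to Q^\circ$. Lemma \ref{Lem:SA}(1) proves the first assertion.

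The state leaves $S_+$ if some agent quotes below $\ell$ or if all quote above $\ell$. At $Q^\dagger$, this has probability at least $e^{-(\Delta+o(1))/\lambda}$ and at most $e^{-(\min\{\Delta,Nc\}-o(1))/\lambda}$. To enter $S_+$, it is necessary that no agent quotes $1$, and sufficient that all quote $\ell$. So entry has probability $e^{-(N\rho+o(1))/\lambda}$.

The stationary flows into and out of $S_+$ are equal, and $Nc>N\rho$. Hence $\mu(S_+)\to1$ if $\Delta>N\rho$, and $\mu(S_+)\to0$ if $\Delta<N\rho$. By Lemma \ref{Lem:SA}(3), $\mu(S_+)$ is the frequency of the best quote $\ell$.
\end{proof}

\subsection{Preliminaries for Section \ref{Sec:Many}}

Let $X$ be a minimal set. We use two principles repeatedly.

\begin{itemize}
\item[(P1)] A continuously differentiable function has zero derivative along \eqref{Eq:ODE} wherever it attains its maximum or minimum over $X$. This holds because the whole orbit through such a point lies in $X$. Since the weights in \eqref{Eq:ODE} are positive, it follows that on $X$
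\[
\min_X\cH_i(s,a)\leq q_i(s,a)\leq\max_X\cH_i(s,a).
\]
\item[(P2)] Let $Y\subset X$ be nonempty and closed. If every orbit that starts in $Y$ stays in $Y$ for some positive time, then $Y=X$. Indeed, $Y$ is forward invariant, so it contains an $\omega$-limit set, which equals $X$ by minimality.
\end{itemize}

Applying (P1) to the largest and smallest entries gives $0\leq q_i(s,a)\leq\bar V$ on $X$.

The quote $1$ determines the next state, so $\cH_i(s,1)=R_i(s,1)+\gamma V_i(s\cdot1)$. Assumption \ref{As:Floor}(b) gives $R_i(s,1)\geq\rho$. Applying (P1) to the smallest of the entries $q_i(s,1)$ yields
\begin{equation}\label{Eq:floor}
V_i(s)\geq q_i(s,1)\geq v\quad\text{on }X.
\end{equation}
In particular, $z\geq0$ on $X$. More generally, if $R_i(s,1)\geq b$ on $X$, then (P1) gives
\begin{equation}\label{Eq:back}
\min_XV_i(s)-v\ \geq\ b-\rho+\gamma\Big(\min_XV_i(s\cdot1)-v\Big).
\end{equation}

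Let $\pi_i(s)=\prod_{j\neq i}(1-p_j(s,1))$ be the probability that no rival quotes $1$. If some rival does, a higher quote earns nothing and the next state is $s\cdot1$. So, for tables with entries in $[0,\bar V]$,
\begin{equation}\label{Eq:leak}
\cH_i(s,a)\leq\gamma V_i(s\cdot1)+\pi_i(s)\bar V,\qquad a\geq2.
\end{equation}

Finally, let $\lambda\leq\lambda_0$, and put $\beta=\eta/\lambda$ and $\delta=NM\bar Ve^{-\beta}$. From \eqref{Eq:basic} and \eqref{Eq:const2},
\begin{equation}\label{Eq:small}
G\geq\frac{16N^2M}{1-\gamma}\geq128,\qquad e^{-\beta}\leq G^{-2},\qquad \delta<\eta,\qquad \lambda\max\{1,\ln M\}\leq\eta.
\end{equation}
Consider a table with entries in $[0,\bar V]$ and a state $s$. Suppose that, for every agent $i$, the quote $1$ leads by at least $\eta$ in $s$ and $v\leq V_i(s\cdot1)\leq v+\eta$. Each agent then quotes above $1$ with probability at most $Me^{-\beta}$. Thus $R_i(s,1)\leq\rho+(1-\gamma)\delta$ and $\pi_i(s)\bar V\leq\delta$. Since $\gamma v=v-16\eta$, we obtain
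\begin{equation}\label{Eq:inward}
v\leq\cH_i(s,1)<v+\eta,\qquad 0\leq\cH_i(s,a)<v-\eta\quad(a\geq2).
\end{equation}

\subsection{Proof of Lemma \ref{Lem:Star}}
\begin{proof}
By \eqref{Eq:inward}, $\cH$ maps $\cB$ into itself. Apply Lemma \ref{Lem:Lip} with the prescribed quote $1$, with $g=\eta$ and $B=\bar V$, and with $Q'\in\cB$. Since $\beta\geq2\ln G$, the Lipschitz constant is
\[
\theta=\gamma+2(1-\gamma)G\beta e^{-\beta}\leq\gamma+(1-\gamma)\frac{4\ln G}{G}<1.
\]
So $\cH$ has a unique fixed point $Q^*$ in $\cB$. The tables in $\cB$ that depend on neither $i$ nor $s$ form a closed set that $\cH$ preserves, so $Q^*$ is one of them. The leads in $\cB$ are at least $2\eta$. Hence $U$ is a neighborhood of $Q^*$, and $Q^*$ is attracting.

If $X\subset\cB$ is a minimal set, (P1) gives
\[
\max_X\|Q-Q^*\|\leq\max_X\|\cH[Q]-Q^*\|\leq\theta\max_X\|Q-Q^*\|.
\]
Therefore $X=\{Q^*\}$.
\end{proof}

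\subsection{Proof of Lemma \ref{Lem:War}}
\begin{proof}
We drop the argument $s$ and write $W_i=V_i(s\cdot1)$. Define
\[
\omega_i=e^{(q_i(1)-V_i)/\lambda}\in(0,1],\qquad \Omega=\sum_i\omega_i,\qquad x=\max_X\Omega.
\]
A greedy action has probability between $1/M$ and $1$, so $\omega_i/M\leq p_i(1)\leq\omega_i$. The expected number of rivals at the quote $1$ is thus at most $x$. By \eqref{Eq:basic} and Jensen's inequality,
\[
R_i(1)\geq b:=\max\Big\{\rho,\frac{\kappa}{1+x}\Big\}\quad\text{on }X.
\]
If $1+x\leq h$, the second alternative of the lemma holds. Assume from now on that $1+x>h$. We show that $s$ is competitive.

\emph{Step 1: the quote $1$ is greedy for all agents on all of $X$.} First,
\begin{equation}\label{Eq:margin}
V_i-\gamma W_i\geq b/2\quad\text{on }X.
\end{equation}
If $s=s_{\rm low}$, then $W_i=V_i$, and \eqref{Eq:back} gives $(1-\gamma)V_i\geq b$. If $s\cdot1$ is competitive, then $V_i\geq b+\gamma v$ and $W_i\leq v+\eta$, where $\eta\leq b/16$. This proves \eqref{Eq:margin} in both cases.

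Take any point of $X$ at which $\Omega=x$, and put $y=1+x>h$. At this point $\pi_i\leq e^{-(x-1)/M}\leq e^{1-y/M}$. Since $ye^{-y/(2M)}\leq2M/e$, the definition of $h$ gives
\begin{equation}\label{Eq:pi}
\pi_i\bar V\leq\frac{2M\bar V}{y}\,e^{-h/(2M)}=\frac{\kappa}{4(1+x)}\leq\frac b4.
\end{equation}
Let $a\geq2$ be a greedy action of agent $i$ at this point. Then $q_i(a)=V_i\geq q_i(1)$ and $p_i(a)\geq p_i(1)$. By \eqref{Eq:leak}, \eqref{Eq:margin} and \eqref{Eq:pi},
\begin{align*}
\frac{\dot q_i(1)-\dot q_i(a)}{\mu}
&\geq p_i(1)\big(b+\gamma W_i-V_i\big)+p_i(a)\Big(V_i-\gamma W_i-\frac b4\Big)\\
&=p_i(1)\,b+\big(p_i(a)-p_i(1)\big)(V_i-\gamma W_i)-p_i(a)\frac b4\ \geq\ p_i(a)\frac b4\ >\ 0.
\end{align*}
Hence $\omega_i$ has a positive right derivative if $\omega_i<1$. If $\omega_i=1$, it stays equal to $1$ for some positive time.

But $\Omega$ cannot exceed $x$ on $X$. So all $\omega_i$ equal $1$ at this point, $x=N$, and the orbit stays in $\{\Omega=N\}$ for some positive time. By (P2), $\Omega=N$ on all of $X$. Consequently, by \eqref{Eq:pi} and \eqref{Eq:basic},
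\begin{equation}\label{Eq:step1}
V_i=q_i(1),\qquad \pi_i\bar V\leq\rho/4=4\eta\qquad\text{on }X.
\end{equation}

\emph{Step 2: the case where $s\cdot1$ is competitive.} For $a\geq2$, \eqref{Eq:leak} and \eqref{Eq:step1} give $\cH_i(a)\leq\gamma(v+\eta)+4\eta<v-\eta$. By (P1), $q_i(a)\leq v-\eta$ on $X$. In view of \eqref{Eq:floor}, the bounds \eqref{Eq:inward} now hold on $X$, and (P1) gives $q_i(1)\leq v+\eta$. Thus $X\subset\cB_s$.

\emph{Step 3: the case $s=s_{\rm low}$.} Put $w_i=(1-\gamma)V_i\geq\rho$ and $g_{ia}=V_i-q_i(a)\geq0$. By \eqref{Eq:leak} and \eqref{Eq:step1},
\[
\frac{\dot q_i(1)}{\mu}=p_i(1)\big(R_i(1)-w_i\big),\qquad
\frac{\dot q_i(a)}{\mu}\leq p_i(a)\big(g_{ia}-w_i+4\eta\big)\quad(a\geq2).
\]
When the best quote is $1$, the total mean reward is $\cP(A)(K(1)-\xi/|\uA|)\leq N\rho$. Hence $\sum_ip_i(1)R_i(1)\leq N\rho$. For $\Psi=\sum_i\big[q_i(1)+2\sum_{a\geq2}q_i(a)\big]$, we get
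\begin{align*}
\frac{\dot\Psi}{\mu}&\leq N\rho-\sum_iw_i+\sum_i\sum_{a\geq2}p_i(a)\big(2g_{ia}-w_i+8\eta\big)\\
&\leq-(1-\gamma)z+\sum_i\sum_{a\geq2}2p_i(a)(g_{ia}-4\eta).
\end{align*}
By (P1), there is a point of $X$ at which $\dot\Psi=0$. There,
\begin{equation}\label{Eq:Psi}
0\leq(1-\gamma)z\leq\sum_i\sum_{a\geq2}2p_i(a)(g_{ia}-4\eta).
\end{equation}

We have $e^{-g_{ia}/\lambda}/M\leq p_i(a)\leq e^{-g_{ia}/\lambda}$. Each term on the right of \eqref{Eq:Psi} is therefore at most $(2\lambda/e)e^{-4\beta}\leq\eta e^{-4\beta}$. By \eqref{Eq:small}, the sum is at most $(1-\gamma)\eta$. So $V_i\leq v+\eta$ for all $i$.

A term with $g_{ia}\leq2\eta$ would be at most $-4\eta e^{-2\beta}/M$. Since $NM^2e^{-2\beta}<4$, the sum would then be negative, contrary to \eqref{Eq:Psi}. Thus every $g_{ia}$ exceeds $2\eta$, and the point lies in $\cB_s$.

At every point of $X\cap\cB_s$, the bounds \eqref{Eq:inward} hold. An entry at its upper bound in $\cB_s$ is therefore strictly decreasing. The lower bounds in $\cB_s$ hold on all of $X$. By (P2), $X\subset\cB_s$.
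\end{proof}

\subsection{Proof of Lemma \ref{Lem:Budget}}
\begin{proof}
\emph{Part 1.} By (P1), there is a point of $X$ at which $\sum_{s\in\Lambda}\sum_{i,a}q_i(s,a)$ has zero derivative. At this point,
\begin{equation}\label{Eq:balance}
\sum_{s\in\Lambda}\mu(s)\sum_{i,a}p_i(s,a)q_i(s,a)=\sum_{s\in\Lambda}\mu(s)\sum_{i,a}p_i(s,a)\cH_i(s,a).
\end{equation}
The Boltzmann average $\sum_ap_i(s,a)q_i(s,a)$ equals $\lambda\ln\sum_ae^{q_i(s,a)/\lambda}$ minus $\lambda$ times the entropy of $p_i(s,\cdot)$. It is therefore at least $V_i(s)-\lambda\ln M\geq V_i(s)-\eta$. So the inner sum on the left of \eqref{Eq:balance} is at least $Nv+z(s)-N\eta$.

Outside $\Lambda$ we have $z\leq N\eta$. So the inner sum on the right is at most
\[
\bar K+\gamma Nv+N\eta+\gamma\sum_{s'\in\Lambda}\Pi(s,s')z(s').
\]
Since $(1-\gamma)v=\rho\geq2\eta$, inequality \eqref{Eq:Budget} follows.

Stationarity gives $\sum_{s\in\Lambda}\mu(s)\Pi(s,s')\leq\mu(s')$. As $z\geq0$, we obtain $(1-\gamma)\sum_{s\in\Lambda}\mu(s)z(s)\leq\bar K\mu(\Lambda)$. Hence $z(s)\leq\bar V$ for some $s\in\Lambda$.

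\emph{Part 2.} Note that $k>1$. Let $\Phi$ be the maximum of $\sum_{i,a}|q_i(s,a)|^k$ over $s\in S$ and $Q\in X$. We work at a maximizer and drop $s$. By (P1) and the convexity of the $k$th power,
\[
0=\sum_{i,a}p_i(a)\,k\,q_i(a)^{k-1}\big(\cH_i(a)-q_i(a)\big)\leq\sum_{i,a}p_i(a)\big(\cH_i(a)^k-q_i(a)^k\big).
\]
For each $i$, the numbers $p_i(a)$ and $q_i(a)^k$ are ordered in the same way. Chebyshev's sum inequality gives $\sum_{i,a}p_i(a)q_i(a)^k\geq\Phi/M$. By the inequalities of Jensen and Minkowski, together with \eqref{Eq:basic},
\[
\sum_{i,a}p_i(a)\cH_i(a)^k\leq\E\sum_i\big(u_i(A)+\gamma V_i(s\cdot\uA)\big)^k\leq\big(\bar K+\gamma\Phi^{1/k}\big)^k.
\]
Therefore $(M^{-1/k}-\gamma)\Phi^{1/k}\leq\bar K$. Since $M^{-1/k}=e^{-(1-\gamma)/2}\geq(1+\gamma)/2$, we conclude that $\Phi^{1/k}\leq2\bar V$.
\end{proof}

\subsection{Proof of Theorem \ref{Thm:Main}}
\begin{proof}
Let $X$ be a minimal set. Let $\Lambda$ be the set of states $s$ for which at least one of $s,s\cdot1,\dots,s\cdot1^L$ is not competitive. All states outside $\Lambda$ are competitive. Suppose that $\Lambda$ is nonempty.

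Take $s\in\Lambda$, and let $j\leq L$ be the largest index for which $\hat s=s\cdot1^j$ is not competitive. If $j=L$, then $\hat s=s_{\rm low}$. If $j<L$, then $\hat s\cdot1$ is competitive. In both cases Lemma \ref{Lem:War} gives $R_i(\hat s,1)\geq\kappa/h$ on $X$ for all $i$. By \eqref{Eq:floor} and \eqref{Eq:back},
\begin{equation}\label{Eq:rich}
V_i(\hat s)\geq v+\frac\kappa h-\rho\geq\frac\kappa h\qquad\text{on }X,\text{ for all }i.
\end{equation}
Lemma \ref{Lem:Budget}(2) now yields $N(\kappa/h)^k\leq(2\bar V)^k$, that is, $N\leq N_1^k$.

Next, apply \eqref{Eq:back} with $b=\rho$ along the path from $s$ to $\hat s$. This gives $V_i(s)-v\geq\gamma^L(\min_XV_i(\hat s)-v)$ on $X$. Sum over $i$, and use \eqref{Eq:rich} and $N\rho\leq\bar K$:
\[
z(s)\geq\gamma^L\Big(\frac{N\kappa}{h}-\bar K\Big)\qquad\text{on }X,\text{ for all }s\in\Lambda.
\]
By Lemma \ref{Lem:Budget}(1), the right-hand side is at most $\bar V$. Hence
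\[
N\leq\frac h\kappa\big(\bar K+\gamma^{-L}\bar V\big)\leq\gamma^{-L}N_1.
\]

The two bounds on $N$ contradict \eqref{Eq:N}. So $\Lambda$ is empty and $X\subset\cB$. By Lemma \ref{Lem:Star}, $X=\{Q^*\}$, and Lemma \ref{Lem:SA}(2) gives $Q_t\to Q^*$ almost surely. At $Q^*$, the quote $1$ leads by at least $2\eta$, so each agent quotes above it with probability at most $Me^{-\eta/\lambda}$. The last assertion follows from Lemma \ref{Lem:SA}(3).
\end{proof}

\subsection{Proof of Corollary \ref{Cor:Critical}}
\begin{proof}
If $\xi\geq K(1)$, then \eqref{Eq:DeltaEx} and Theorem \ref{Thm:Trigger} show that no $N>\xi/K(1)$ guarantees competition. If $\xi<K(1)$, they show the same for every $N<(K(2)-K(1))\Gamma$.

For the upper bound, take $\varepsilon=1$. Then $\bar V/\kappa=\bar K\Gamma$ and $N_1=4M\bar K\Gamma\ln(8M\bar K\Gamma)$. Every $N>\gamma^{-L}N_1$ satisfies $N(K(1)-\xi)\geq\bar K>\xi$. So Assumption \ref{As:Floor} holds, and Theorem \ref{Thm:Main} applies.
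\end{proof}

\subsection{Proof of Theorem \ref{Thm:Exact}}
\begin{proof}
Here $\kappa=K(1)$ and $\rho=K(1)/N$. Take $\ell=M$ in \eqref{Eq:Delta}, so that $c=K(M)/N$ and $d=K(M-1)$. Then $\Delta=d\,(N^*/N-1)$, and Part 2 follows from Theorem \ref{Thm:Trigger}.

For Part 1, we have $\Delta<0$ and $N>3h\bar K/(\gamma\kappa)$. Take $\lambda\leq\lambda_0$ so small that $\delta<(1-\gamma)|\Delta|$, and let $X$ be a minimal set. By Lemmas \ref{Lem:Star} and \ref{Lem:SA}(2), it suffices to show that both states are competitive.

\emph{The state $s_{\rm low}$.} Suppose it is not competitive. Lemma \ref{Lem:War} and \eqref{Eq:back} then give
\[
z(s)\geq\frac{\gamma}{1-\gamma}\Big(\frac{N\kappa}{h}-\bar K\Big)
\]
on $X$, for both states. Lemma \ref{Lem:Budget}(1) with $\Lambda=S$ yields $N\leq2h\bar K/(\gamma\kappa)$, a contradiction. So $s_{\rm low}$ is competitive. Hence $R_i(s_{\rm low},1)\leq\rho+(1-\gamma)\delta$, and (P1) gives $v\leq V_i(s_{\rm low})\leq v+\delta$ on $X$.

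\emph{The state $s_+$.} Let $y$ be the maximum of $V_i(s_+)$ over $i$ and $X$. Any quote $a<M$ earns at most $d$ and leads to $s_{\rm low}$. Thus, on $X$,
\[
\cH_i(s_+,a)\leq d+\gamma v+\delta\quad(a<M),\qquad \cH_i(s_+,M)\leq\max\{c+\gamma y,\ \gamma v+\delta\}.
\]
Since $c/(1-\gamma)=\Delta+d+\gamma v<d+\gamma v$, (P1) gives $y\leq d+\gamma v+\delta$.

Compare the quotes $M-1$ and $M$ in state $s_+$. If some rival quotes below $M$, both lead to $s_{\rm low}$, and $M$ earns nothing. If all rivals quote $M$, which has positive probability, the target of $M-1$ exceeds that of $M$ by at least
\[
d+\gamma v-c-\gamma y\geq(1-\gamma)|\Delta|-\delta>0.
\]
Hence $\cH_i(M-1)>\cH_i(M)$ on $X$, where we drop the argument $s_+$.

Let $D_i=e^{-q_i(M)/\lambda}-e^{-q_i(M-1)/\lambda}$. In its derivative the unequal update frequencies cancel:
\[
\dot D_i=\frac{\mu}{\lambda\sum_ae^{q_i(a)/\lambda}}\Big[\big(\cH_i(M-1)-\cH_i(M)\big)-\big(q_i(M-1)-q_i(M)\big)\Big].
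\]
At a minimizer of $D_i$ over $X$, (P1) gives $q_i(M-1)>q_i(M)$, that is, $D_i>0$. So $D_i>0$ on all of $X$. It follows that $p_i(M)<1/2$ and $\Pi(s_+,s_+)<1/2$ on $X$.

Inequality \eqref{Eq:Budget} with $\Lambda=\{s_+\}$ now gives $z(s_+)\leq2\bar K$ at some point of $X$. If $s_+$ were not competitive, Lemma \ref{Lem:War} and \eqref{Eq:back} would give $z(s_+)\geq N\kappa/h-\bar K$ on $X$. Then $N\leq3h\bar K/\kappa$, a contradiction. So $s_+$ is competitive.
\end{proof}

\end{document}
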